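\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{On Explaining Graph-Based Classifiers with One Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Izza, Ignatiev and Marques-Silva proved that one abductive and one
contrastive explanation of a decision graph can be found in polynomial time.
This paper gives a simpler proof, made of one min--max recurrence and one loop.
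Each feature is weighted by its own index, so that the distance from the
instance to a nearest counterexample names a feature. Repeatedly setting the
weight of that feature to $\infty$ yields an abductive explanation, and setting
it to $0$ yields a contrastive one. The proof works on the classifier itself
and allows arbitrary domains, any number of classes and repeated tests. It also
shows that an explanation with $k$ features takes only $k+1$ traversals of the
graph.
\end{abstract}

\section{Introduction}\label{sec:intro}

Formal approaches to explainable AI ask two questions about a prediction. An
abductive explanation (AXp), or PI-explanation, is a minimal set of features
whose values force the prediction~\cite{scd18,inms19}. A contrastive
explanation (CXp) is a minimal set of features whose values can be changed to
overturn it~\cite{inams20}. Both are hard to find for many kinds of classifier.

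For decision trees (DTs), an AXp can be found in polynomial
time~\cite{iims20}. The main theorem of Huang et al.~\cite{hiims21} extends
this to AXps and CXps of all decision graphs, a family that also contains
ordered binary and multi-valued decision diagrams. Their proof first converts
the classifier into an \emph{explanation graph} (XpG), and defines activation
and evaluation functions on it. It then shows that the evaluation function is
monotone, and that its explanations are those of the classifier. Finally, it
gives a reachability test and two deletion procedures, which try to remove each
feature in turn.

This paper proves the same theorem in two short steps. First, one pass over the
graph computes the weighted distance to a nearest counterexample
(Proposition~\ref{prop:radius}). Second, with suitable weights this distance
\emph{is} the next feature of the explanation (Proposition~\ref{prop:main}).
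There is no auxiliary classifier, and hence nothing to transfer back. No
candidate set is tested and no choice is undone. The algorithms for AXps and
CXps differ in one constant. Neither step relies on an earlier result, although
both have classical antecedents, which are credited in
Section~\ref{sec:relw}.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:near}
and~\ref{ssec:one} contain the entire proof. The remainder of
Section~\ref{sec:xps} and Section~\ref{sec:memb} recover the results
of~\cite{hiims21} on enumeration and membership for decision graphs.
Section~\ref{sec:relw} compares the proof with earlier ones, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Classification problems.}
Let $\F=\{1,\dots,m\}$ be the features, with arbitrary domains
$\mathbb{D}_1,\dots,\mathbb{D}_m$. A classifier is a non-constant function
$\kappa$ from $\mathbb{D}_1\times\dots\times\mathbb{D}_m$ to a set of classes.
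Fix an instance $\bv$, with $\kappa(\bv)=c$. A \emph{counterexample} is a point
$\bx$ with $\kappa(\bx)\ne c$. The set of features that a point changes is
$\Delta(\bx)=\{i: x_i\ne v_i\}$. Counterexamples exist, and each of them
changes at least one feature.

\paragraph{Abductive and contrastive explanations.}
A set $\X\subseteq\F$ is a \emph{weak AXp} if all points that agree with $\bv$
on $\X$ have class $c$, that is,
\begin{equation}\label{eq:axp}
  \Delta(\bx)\cap\X\ne\emptyset \quad\text{for every counterexample } \bx .
\end{equation}
A set $\Y\subseteq\F$ is a \emph{weak CXp} if some point that agrees with $\bv$
outside $\Y$ has another class, that is,
\begin{equation}\label{eq:cxp}
  \Delta(\bx)\subseteq\Y \quad\text{for some counterexample } \bx .
\end{equation}
AXps and CXps, jointly XPs, are the subset-minimal sets that
satisfy~\eqref{eq:axp} and~\eqref{eq:cxp}, respectively.

\paragraph{Decision graphs.}
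A literal has the form $x_i\in\mathbb{E}$, where
$\mathbb{E}\subseteq\mathbb{D}_i$. A point \emph{follows} a path whose edges
carry literals if it satisfies all of them.

\begin{definition}[Decision Graph (DG)]\label{def:dg}
A DG for $\kappa$ is a finite rooted directed acyclic graph $\G$, with a
literal on each edge and a class on each terminal, such that:
\begin{enumerate}
\item[(i)] each point $\bx$ follows some root-to-terminal path, and every such
  path that it follows ends in class $\kappa(\bx)$;
\item[(ii)] each root-to-terminal path is followed by some point.
\end{enumerate}
\end{definition}

This covers all DGs of~\cite{hiims21}. There, (ii) is an explicit assumption,
and the literals leaving a node must partition the values with which the node
can be reached. A point then has exactly one way out of each non-terminal node
it reaches, which gives~(i).

We write $|\G|$ for the number of nodes and edges. An edge with literal
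$x_i\in\mathbb{E}$ \emph{rejects} feature $i$ if $v_i\notin\mathbb{E}$. As
in~\cite{hiims21}, this must be decidable in polynomial time. It is decided
once for each edge, and the literals are not consulted again.

\begin{example}\label{ex:dg}
Let $\mathbb{D}_1=\{0,1,2\}$ and $\mathbb{D}_2=\mathbb{D}_3=\{0,1\}$. The DG
below has root $n_1$ and terminals $A$ and $B$. It shares the node $n_5$, and
tests feature $1$ twice on some paths. The instance is $\bv=(0,0,0)$, with
$c=A$.
\begin{center}\upshape
\begin{tabular}{cll}
\toprule
Node & \multicolumn{2}{c}{Outgoing edges}\\
\midrule
$n_1$ & $x_1\in\{0\}\to n_2$ & $x_1\in\{1,2\}\to n_3$\\
$n_2$ & $x_2\in\{0\}\to A$   & $x_2\in\{1\}\to n_5$\\
$n_3$ & $x_2\in\{0\}\to n_5$ & $x_2\in\{1\}\to n_4$\\
$n_4$ & $x_1\in\{1\}\to n_5$ & $x_1\in\{2\}\to B$\\
$n_5$ & $x_3\in\{0\}\to A$   & $x_3\in\{1\}\to B$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

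\section{Nearest Counterexamples}\label{sec:near}

Give each feature $i$ a weight $w_i\in\{0,1,\dots,m,\infty\}$. The
\emph{distance} of a point from $\bv$ is the largest weight of a feature that
it changes. A nearest counterexample is thus at distance
\[
  \rho(\bw)\;=\;\min_{\bx:\,\kappa(\bx)\ne c}\ \max_{i\in\Delta(\bx)} w_i .
\]
Throughout, $\max\emptyset=0$ and $\min\emptyset=\infty$. Let an edge $e$ have
weight $w(e)=w_i$ if it rejects feature $i$, and $w(e)=0$ if it rejects none.
Working upwards from the terminals, compute
\begin{equation}\label{eq:rec}
\beta(p)=
\begin{cases}
\infty & \text{if $p$ is a terminal of class $c$},\\
0 & \text{if $p$ is any other terminal},\\
\displaystyle\min_{e:\,p\to q}\max\{w(e),\beta(q)\} & \text{otherwise.}
\end{cases}
\end{equation}

\begin{proposition}\label{prop:radius}
$\rho(\bw)=\beta(\mathrm{root})$. Hence $\rho(\bw)$ is computed in $O(|\G|)$
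steps.
\end{proposition}

\begin{proof}
Call a path \emph{wrong} if it leads from the root to a terminal of class other
than $c$, and let $\Delta(P)$ be the set of features rejected along a path $P$.
Unfolding~\eqref{eq:rec} gives
\[
  \beta(\mathrm{root})\;=\;\min_{P\text{ wrong}}\ \max_{i\in\Delta(P)}w_i .
\]
By~(i), each counterexample $\bx$ follows a wrong path $P$, and then
$\Delta(P)\subseteq\Delta(\bx)$. So $\beta(\mathrm{root})\le\rho(\bw)$.
Conversely, given a wrong path $P$, take by~(ii) a point that follows it, and
reset each coordinate $i\notin\Delta(P)$ to $v_i$. The resulting point $\bx$
still follows $P$. By~(i) it is a counterexample, and
$\Delta(\bx)\subseteq\Delta(P)$. So $\rho(\bw)\le\beta(\mathrm{root})$.
\end{proof}

The use of a maximum matters here. A sum would charge a feature each time it is
rejected along a path, whereas a maximum is unaffected by repeated tests.

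\begin{example}\label{ex:rho}
In Example~\ref{ex:dg}, $\beta(n_5)=w_3$, $\beta(n_4)=w_1$,
$\beta(n_3)=\min\{w_3,\max\{w_1,w_2\}\}$ and $\beta(n_2)=\max\{w_2,w_3\}$.
Therefore $\rho(\bw)=\min\{\beta(n_2),\max\{w_1,\beta(n_3)\}\}$, which is the
median of the three weights.
\end{example}

\section{Computing Explanations}\label{sec:xps}

\subsection{Finding One XP}\label{ssec:one}

Algorithm~\ref{alg:xp} weights each feature by its own index, and reads
$\rho(\bw)$ as the name of a feature.

\begin{algorithm}[ht]
\caption{One AXp ($\tau=\infty$) or one CXp ($\tau=0$)}\label{alg:xp}
\begin{algorithmic}[1]
\State $\bw\gets(1,2,\dots,m)$
\While{$b\gets\rho(\bw)$ is neither $0$ nor $\infty$}
  \State $w_b\gets\tau$ \Comment{feature $b$ is \emph{picked}}
\EndWhile
\State \Return the set $\Z$ of picked features
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Main theorem]\label{prop:main}
For every DG and instance, Algorithm~\ref{alg:xp} returns an AXp if
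$\tau=\infty$ and a CXp if $\tau=0$. It evaluates $\rho$ exactly $k+1$ times,
where $k=|\Z|\le m$, and so takes $O(m+k|\G|)$ steps. In particular, one AXp
and one CXp can be computed in polynomial time.
\end{proposition}

\begin{proof}
The value $\rho(\bw)$ is always one of the weights, and a weight other than $0$
and $\infty$ is the index of a feature not yet picked. So each iteration picks
a new feature, and the time bound follows from Proposition~\ref{prop:radius}.

Let $\tau=\infty$. Then $\rho$ starts positive and, like the weights, never
falls. So features are picked in increasing order, and the loop ends with
$\rho=\infty$, which is~\eqref{eq:axp} for $\Z$. When $b$ is picked, every
other member of the final set $\Z$ weighs more than $b$: the earlier ones weigh
$\infty$ and the later ones have larger indices. A nearest counterexample at
that moment has distance $b$, so it changes none of them. Hence no subset of
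$\Z\setminus\{b\}$ satisfies~\eqref{eq:axp}.

Let $\tau=0$. Then $\rho$ starts finite and never rises. So features are picked
in decreasing order, and the loop ends with $\rho=0$, which is~\eqref{eq:cxp}
for $\Z$. When $b$ is picked, every other member of $\Z$ weighs less than $b$,
while every counterexample changes a feature of weight at least $b$. Hence no
subset of $\Z\setminus\{b\}$ satisfies~\eqref{eq:cxp}.
\end{proof}

\begin{example}
By Example~\ref{ex:rho}, each step of the running example picks the median
weight. The two runs are
\[
 (1,2,3)\to(1,\infty,3)\to(1,\infty,\infty)
 \qquad\text{and}\qquad
 (1,2,3)\to(1,0,3)\to(0,0,3).
\]
They return the AXp $\{2,3\}$ and the CXp $\{1,2\}$.
\end{example}

\paragraph{Remark on explanation graphs.}
The theorem of~\cite{hiims21} also applies to an XpG given on its own, and so
does the proof above. An XpG is a rooted directed acyclic graph with a Boolean
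variable $s_i$ on each non-terminal node, and a label $0$ or $1$ on each edge
and terminal. Its evaluation function is $0$ exactly when some path from the
root to a $0$-terminal uses $0$-edges only out of nodes whose variable is $0$.
The instance is $(1,\dots,1)$, with class $1$. At a node with variable $s_i$,
put the literal $s_i\in\{0\}$ on the outgoing $0$-edges and $s_i\in\{0,1\}$ on
the others. The point $(0,\dots,0)$ follows every path, which gives~(ii). The
counterexamples are exactly the points that follow a wrong path, which is the
only consequence of~(i) that was used.

\subsection{Enumeration of Explanations}\label{ssec:enum}

The results in the rest of this section and in Section~\ref{sec:memb}, and the
ideas behind them, are those of~\cite{hiims21}. They are included to show that
nothing is lost by dropping XpG's. We need three observations.

\begin{enumerate}
\item[(a)] By~\eqref{eq:axp} and~\eqref{eq:cxp}, every AXp meets every CXp.
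\item[(b)] For each $S\subseteq\F$, either $S$ is a weak AXp or $\F\setminus S$
  is a weak CXp. With weight $\infty$ on $S$ and $0$ elsewhere, $\rho=\infty$
  in the first case and $\rho=0$ in the second. So one traversal decides which
  holds.
\item[(c)] Algorithm~\ref{alg:xp} can be confined to a \emph{seed} $S$. If $S$
  is a weak AXp and $\tau=\infty$, start with weight $0$ outside $S$, so that
  $\rho$ still starts positive. If $S$ is a weak CXp and $\tau=0$, start with
  weight $\infty$ outside $S$, so that $\rho$ still starts finite. The proof of
  Proposition~\ref{prop:main} applies unchanged, and $\Z\subseteq S$.
\end{enumerate}

\begin{proposition}
The XPs of a DG can be enumerated with one SAT call and polynomial additional
time per XP, plus one final SAT call.
\end{proposition}

\begin{proof}
As in MARCO~\cite{lpmms16}, ask a SAT oracle for a set $S$ that contains no
reported AXp and meets every reported CXp. This takes one clause per reported
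XP. By (b) and (c), we obtain an AXp inside $S$ or a CXp inside
$\F\setminus S$, and it is new by the choice of $S$. Repeat until the oracle
finds no $S$. Nothing is missed: by~(a) and minimality, an unreported AXp, or
the complement of an unreported CXp, would be a valid choice of~$S$.
\end{proof}

\subsection{Enumerating CXps for DTs}

\begin{proposition}\label{prop:tree}
If $\G$ is a tree, it has at most as many CXps as terminals, and they can all
be listed in polynomial time.
\end{proposition}

\begin{proof}
By the two inclusions in the proof of Proposition~\ref{prop:radius}, the CXps
are the minimal sets among the $\Delta(P)$, for $P$ wrong. A tree has one path
to each terminal. List these sets and compare them in pairs.
\end{proof}

\section{Deciding Explanation Membership}\label{sec:memb}

\begin{proposition}
A feature lies in some AXp if and only if it lies in some CXp. Deciding whether
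it does is in $\mathrm{NP}$ for DGs, and in $\mathrm{P}$ for DTs.
\end{proposition}

\begin{proof}
Let $i$ lie in an XP $\Z$ of one kind. By minimality and~(b), the set
$(\F\setminus\Z)\cup\{i\}$ contains an XP of the other kind, and by~(a) that XP
contains $i$. For a DG, guess $\Z\ni i$, and check with~(b) that $\Z$ is a weak
AXp while no $\Z\setminus\{j\}$, $j\in\Z$, is one. For a DT, inspect the list
given by Proposition~\ref{prop:tree}.
\end{proof}

\section{Related Work}\label{sec:relw}

The theorem is due to Huang et al.~\cite{hiims21}. The use of path consistency
in Proposition~\ref{prop:radius} is the idea behind their correspondence
between a DG and its XpG. Later tractability proofs keep the pattern of a
decision test inside a greedy loop. Examples are those for knowledge
compilation languages~\cite{hiicams21}, the common framework for both kinds of
explanation in~\cite{bhk26}, and the label cuts that explain the
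\textsc{Regular} constraint~\cite{zy26}. For DTs there is a short proof by
hitting sets~\cite{iims20,iims22}, but it lists all wrong paths, and a DG may
have exponentially many. Darwiche and Ji~\cite{dj22} derive a Boolean
counterpart of~\eqref{eq:rec} through universal literal quantification, under a
weak test-once property that is not needed here. Barcel\'o et al.~\cite{bmps20}
find nearest counterexamples in Hamming distance for read-once binary decision
diagrams.

The tools used here are old. Recurrence~\eqref{eq:rec} solves a bottleneck path
problem~\cite{pollack60}. Algorithm~\ref{alg:xp} is a form of insertion-based
extraction of minimal sets~\cite{sp88,blms12}, in which a single evaluation of
$\rho$ replaces the sequence of tests that locates the next necessary element.
Running times that scale with the size of the output are known for the related
problems on Horn formulae~\cite{msimp16}. The symmetry between $\tau=0$ and
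$\tau=\infty$ reflects the bottleneck duality of Edmonds and
Fulkerson~\cite{ef70}, applied to the hitting set duality of AXps and
CXps~\cite{inams20}. Neither duality is used in the proof.

The contribution is the combination of these tools, which we have not found in
the literature on explanations. To our knowledge, it has fewer steps and
auxiliary notions than any published proof that covers all DGs. The original
argument is elementary, and it too can be condensed, by running the
reachability test and the deletion loops directly on the DG. Against such a
version the gain is in structure more than in length: one loop, with no trial
removals, gives both explanations and needs $k+1$ traversals instead of~$m$.

\section{Conclusions}\label{sec:conc}

The distance to a nearest counterexample of a decision graph satisfies a
min--max recurrence. When features are weighted by their indices, each
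evaluation of the recurrence either names one more feature of an explanation or
shows that the explanation is complete. Forbidding changes to the named
features gives an AXp, and making those changes free gives a CXp. This proves
the main theorem of~\cite{hiims21} in full generality.

\end{document}
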